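# Exact convergence factors for cycled vector extrapolation methods with defective iteration matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sidi and Bridger showed that a Jordan block of size $p+1$ introduces a factor $n^p$ into the error of four vector extrapolation methods, where $n$ is the number of preliminary iterations. We ask whether this factor recurs when the methods are restarted in cycles. We assume that the $(k+1)$st eigenvalue, counted in the minimal polynomial of the initial residual, is nonzero and separated in modulus from the other distinct eigenvalues, and we impose a nondegeneracy condition. For every sufficiently large fixed $n$, the residual directions of the cycled methods of order $k$ then converge. The limiting factor per cycle is exactly $1/H_n(1)$, where $H_n$ interpolates $z^{-n}$ at the $k+1$ dominant eigenvalues. It depends neither on the method nor on the remaining size of the Jordan block. This is proved for ordinary cycling when $k$ removes $0$, $1$, $p-1$ or $p$ dimensions of the block, which covers all blocks of size at most four. In the remaining cases it is proved after finitely many start-up cycles of suitable lengths. For Reduced Rank Extrapolation we also give an upper bound that requires no separation or nondegeneracy.

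## 1. Introduction

Let $A$ be an $M\times M$ complex matrix that does not have $1$ as an eigenvalue. Let $s$ be the solution of $x=Ax+b$, and let

$$x_{j+1}=Ax_j+b,\qquad j=0,1,\ldots. \tag{1.1}$$

We consider Minimal Polynomial Extrapolation (MPE), Reduced Rank Extrapolation (RRE), Modified MPE (MMPE), and the Topological Epsilon Algorithm (TEA). Each approximates $s$ by a vector

$$s_{n,k}=\sum_{i=0}^k\gamma_i x_{n+i},\qquad \sum_{i=0}^k\gamma_i=1. \tag{1.2}$$

Sidi and Bridger [10] analyzed these methods for defective $A$, with $k$ fixed and $n\to\infty$. Suppose that $k$ is just large enough to remove a dominant group of eigenvalues, and that the next eigenvalue $\lambda$ contributes a Jordan block of size $p+1$. Under the hypotheses of [10], the error is of order $n^p|\lambda|^n$. The intermediate values of $k$ were treated for MPE and RRE by Sidi [9].

In practice one fixes $n$ and $k$, replaces $x_0$ by $s_{n,k}$, and repeats. This is called *cycling* [11,12]. Applying the estimate of [10] to each cycle suggests that the factor $n^p$ is incurred every time. Is it, and what is the true convergence factor?

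We show, under the assumptions of Section 2, that it is not, and we determine the factor exactly. If $k$ removes the dominant group and $\tau$ further dimensions of the block, then the first cycle multiplies the error by a quantity of order $n^{p-2\tau}|\lambda|^n$. The limiting factor per cycle is of order $n^{-\tau}|\lambda|^n$, whatever the value of $p$. The size of the block affects the subexponential behavior, through a fractional power of the number of cycles. These results hold for sufficiently large $n$. When $2\le\tau\le p-2$, they require finitely many start-up cycles of other lengths.

The closest earlier work is of two kinds. Sidi and Shapira [11] gave upper bounds for the methods with preliminary iterations, and introduced GMRES$(n,k)$, which is equivalent to cycled RRE; see also [8]. The other kind concerns limiting residual directions. It begins with Akaike [1] and Forsythe [5], to whom the role of $k+1$ surviving eigenvalues is due. Alternating residuals in restarted GMRES were studied in [2]. Colbrook, Stepaniants, and Townsend [3] recently determined when the directions approach a two-cycle for Hermitian matrices. They also treat normal matrices, and review Zhuk's local convergence theorem for two-cycles.

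Exact factors for $k=1$ and symmetric or skew-symmetric iteration matrices were obtained by Krzysik, De Sterck, and Smith [7]; see also He [6]. In the symmetric case the factor depends on the starting vector. For nonnormal matrices and $n=0$, that dependence can be very irregular [4]. We know of no earlier exact factor for general $k$ with a nonnormal or defective iteration matrix.

Section 2 fixes the notation. The results are stated in Section 3, illustrated in Section 4, and proved in Section 5. Section 6 gives the general bound for RRE.

## 2. Cycling for linear iterative methods with defective matrices

The residual of a vector $x$ is $Ax+b-x=(A-I)(x-s)$. Let $s^{(m)}$ be the approximation after $m$ cycles, with $s^{(0)}=x_0$, and let $r_m$ be its residual. By (1.1) and (1.2),

$$r_{m+1}=\pi_m(A)A^nr_m,\qquad \deg\pi_m\le k,\qquad \pi_m(1)=1, \tag{2.1}$$

where the coefficients of $\pi_m$ are the $\gamma_i$ of that cycle. Put $K=\operatorname{span}\{A^{n+i}r_m:0\le i<k\}$. The defining equations of the methods [10, Section 1] take the following form.

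(1) For MMPE, $Q_i(r_{m+1})=0$, $1\le i\le k$, with fixed linear functionals $Q_i$.

(2) For TEA, $Q(A^ir_{m+1})=0$, $0\le i<k$, with a fixed linear functional $Q$.

(3) For MPE, $r_{m+1}\perp K$.

(4) For RRE, $r_{m+1}\perp(A-I)K$.

The inner product is arbitrary but fixed. A cycle is *well defined* if these equations determine $\pi_m$ uniquely.

All residuals lie in the cyclic subspace $X$ generated by $r_0$, and we restrict $A$ to $X$. Write its minimal polynomial as

$$\prod_j(z-\lambda_j)^{p_j+1},\qquad |\lambda_1|\ge|\lambda_2|\ge\cdots,$$

with distinct $\lambda_j$. Let $1\le k<\dim X$. There are unique integers $t\ge0$ and $\tau$ such that

$$k=\sum_{j=1}^t(p_j+1)+\tau,\qquad 0\le\tau\le p_{t+1}. \tag{2.2}$$

The case studied in [10] is $\tau=0$. We abbreviate

$$\lambda=\lambda_{t+1},\qquad p=p_{t+1},\qquad d=p-\tau,\qquad \sigma=\tau+1.$$

Our first assumption is

$$\lambda\ne0,\qquad |\lambda_t|>|\lambda|>|\lambda_{t+2}|, \tag{2.3}$$

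where an inequality is omitted if the eigenvalue in it does not exist. We do not require $|\lambda_1|<1$.

Define

$$\psi(z)=\prod_{j=1}^t\Big(\frac{z-\lambda_j}{\lambda-\lambda_j}\Big)^{p_j+1},\qquad \omega(z)=(z-\lambda)^{\tau+1}\psi(z), \tag{2.4}$$

and

$$V_k=\ker\big[(A-\lambda I)^\tau\psi(A)\big],\qquad V_{k+1}=\ker\omega(A).$$

These invariant subspaces of $X$ have dimensions $k$ and $k+1$. For MMPE and TEA, let $L$ be the subspace of $X$ defined by the equations in (1) and (2), respectively. For MPE and RRE, let $L=X\cap V_k^\perp$. Our second assumption is:

**(N)** *Every nonzero vector in $L\cap V_{k+1}$ is cyclic for $A$ on $V_{k+1}$.*

The codimension of $L$ is at most $k$. Hence (N) implies that $X=V_k\oplus L$ and that $L\cap V_{k+1}$ is a line.

The noncyclic vectors of $V_{k+1}$ form $t+1$ hyperplanes, one of which is $V_k$. Thus (N) holds for generic functionals in MMPE and for generic inner products in MPE and RRE. For MPE and RRE it holds automatically when $t=0$.

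For TEA it suffices that $Q$ not vanish on the eigenvectors in $X$ belonging to $\lambda_1,\ldots,\lambda_{t+1}$. Indeed, a nonzero noncyclic vector in $L\cap V_{k+1}$ would generate an invariant subspace of dimension at most $k$ on which $Q$ vanishes, and this subspace would contain an eigenvector.

## 3. Statement of convergence results

Let $H_n$ be the polynomial of degree at most $k$ that interpolates $z^{-n}$, in the sense of Hermite, at the $k+1$ zeros of $\omega$. Whenever $H_n(1)\ne0$, put

$$\rho_n=\frac1{H_n(1)}. \tag{3.1}$$

**Theorem 3.1.** *Assume (2.3) and (N), and let $\min(\tau,p-\tau)\le1$. For each of the four methods there is an integer $n_0$, depending on $A$, $r_0$, $k$ and the method, such that the following statements hold for every fixed $n\ge n_0$.*

(i) *All cycles are well defined, and $H_n(1)\neq0$. There are a nonzero vector $w_n\in V_{k+1}$ and nonzero scalars $c_m$ such that, as $m\to\infty$,*

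$$r_m=c_m\big[w_n+O(m^{-1/\sigma})\big],\qquad \frac{c_{m+1}}{c_m}=\rho_n+O(m^{-1/\sigma}), \tag{3.2}$$

$$\pi_m=\rho_nH_n+O(m^{-1/\sigma}). \tag{3.3}$$

*In particular, in every norm,*

$$\lim_{m\to\infty}\frac{\|s^{(m+1)}-s\|}{\|s^{(m)}-s\|}=|\rho_n|. \tag{3.4}$$

(ii) *As $m\to\infty$,*

$$\|r_m\|\asymp m^{(p-\tau)/(\tau+1)}\prod_{i<m}|\lambda^n\pi_i(\lambda)|. \tag{3.5}$$

*Furthermore, as $n\to\infty$,*

$$\rho_n=\frac{\tau!}{n^\tau}\,\lambda^n\Big(\frac{\lambda}{\lambda-1}\Big)^{\tau}\prod_{j=1}^t\Big(\frac{\lambda-\lambda_j}{1-\lambda_j}\Big)^{p_j+1}\big[1+O(n^{-1})\big]. \tag{3.6}$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants. The constants in (3.2), (3.3) and (3.5) may depend on $n$.

The condition on $\tau$ is satisfied for the orders $k$ considered in [10], for $k=1$, and for all $k$ when $p\le3$. The next theorem covers every $p$ and $\tau$.

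**Theorem 3.2.** *For each pair $0\le\tau\le p$ there are an integer $J\ge0$ and positive numbers $T_1,\ldots,T_J$, depending only on $p$ and $\tau$, with the following property. Assume (2.3) and (N). Use $\lceil T_in\rceil$ preliminary iterations in the $i$th cycle for $i\le J$, and $n$ in all later cycles. Then all conclusions of Theorem 3.1 hold.*

**Remarks.** (1) The factor $\rho_n$ depends only on $n$ and the zeros of $\omega$. The inner product, the functionals, the eigenvectors and the number $p$ do not enter into it. The starting vector enters only by determining which eigenvalues are present, and with what multiplicities.

(2) The proof also shows, for every $\tau$, that one cycle with $n$ preliminary iterations gives

$$\|s_{n,k}-s\|\asymp n^{p-2\tau}|\lambda|^n\qquad\text{as }n\to\infty. \tag{3.7}$$

This is the regime of [9,10]. By (3.6), the limiting factor per cycle is smaller by a factor of order $n^{p-\tau}$.

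(3) By (3.3), the coefficients $\gamma_i$ remain bounded from cycle to cycle. When $\tau=0$, (3.6) is the value at $\lambda$ of $z^n$ times the limiting polynomial of [10, Theorem 3.2], to leading order.

(4) If $\tau<p$, the residual directions do not converge geometrically. We shall see that one coordinate of $r_m/c_m-w_n$ is of exact order $m^{-d/\sigma}$.

**Note:** We do not know whether the start-up cycles can be omitted when $2\le\tau\le p-2$, and our proof does not give explicit values of the $T_i$ in that range. We also give no estimate of $n_0$.

## 4. Examples

**Example 1.** Let $t=0$, so that the dominant eigenvalue $\lambda$ has a block of size $p+1>k$. Then $H_n$ is a Taylor polynomial, and

$$\rho_n=\lambda^n\Bigg/\sum_{j=0}^k\binom{n+j-1}{j}\Big(1-\frac1\lambda\Big)^j. \tag{4.1}$$

Take $\lambda=-1$, $k=1$ and $p\ge3$, with all other eigenvalues inside the unit circle. By (3.7), the error of $s_{n,1}$ grows like $n^{p-2}$ for MPE and RRE. Nevertheless, cycling with any sufficiently large fixed $n$ converges, with factor exactly $1/(2n+1)$, however large the block is.

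**Example 2.** Take the Jordan structure of [10, Example 1]. The eigenvalues $-1\pm0.6\mathrm i$ have blocks of size two, and $0.6$ and $0.1$ have blocks of size four. Let $k=4+\tau$, $0\le\tau\le3$, and assume that $X$ is the whole space and that (N) holds. Theorem 3.1 applies to all four values of $k$ and gives

$$\rho_n=\Big(\frac{73}{109}\Big)^2\tau!\Big(-\frac3{2n}\Big)^\tau(0.6)^n\big[1+O(n^{-1})\big].$$

For $k=4$, the factor $n^3$ that appears in [10] is absent from the limiting rate.

**Example 3.** Condition (N) cannot be dropped. Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $0<\lambda_2<\lambda_1<1$. Apply MPE with $k=1$ and the Euclidean inner product to $r_0=(1,\epsilon)^{\mathrm T}$, $\epsilon>0$. Here $L$ is spanned by an eigenvector, so (N) fails.

Since $r_1\perp A^nr_0$, we have $A^nr_1\perp r_0$. Thus $r_2$ is parallel to $r_0$, while $r_1$ is not. The zero of $\pi_0$ tends to $\lambda_1$ as $n\to\infty$, but the zero of $\pi_1$ is $(\epsilon^2\lambda_1+\lambda_2)/(1+\epsilon^2)$. The factor over two cycles, $\lambda_2^{2n}\pi_0(\lambda_2)\pi_1(\lambda_2)$, therefore depends on $\epsilon$. This is the alternating behavior familiar from [1,7].

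## 5. Proofs of main results

After rescaling, a cycle acts on the Jordan block at $\lambda$ as a Padé approximation step. We first study that step, then compare it with the actual cycle, and finally let $m\to\infty$ with $n$ fixed.

### 5.1. A model for the cycle

Series in $\zeta$ are reduced modulo $\zeta^{p+1}$ when they are multiplied. We write $F_j$ or $[\zeta^j]F$ for the coefficient of $\zeta^j$ in $F$, and we use the maximum norm on coefficients.

**Definition 5.1.** Let $\deg G\le d$ and $T>0$. Consider the $\tau$ equations

$$[\zeta^j]\big(q\,\mathrm e^{T\zeta}G\big)=0,\qquad d<j\le p, \tag{5.1}$$

for a polynomial $q$ of degree at most $\tau$. If they have no nonzero solution of degree less than $\tau$, they have a unique monic solution $q_G$ of degree $\tau$. If, in addition, $[\zeta^d](q_G\mathrm e^{T\zeta}G)\ne0$, we call $G$ *$T$-regular*.

In that case, let $G^+$ be the monic polynomial of degree $d$ proportional to $q_G\mathrm e^{T\zeta}G$. The *step* $G\mapsto G^+$ has *length* $T$ and *multiplier* $\mathrm e^{T\zeta}q_G$. It is *admissible* if $q_G(0)\ne0$. A *chain* is a nonempty finite sequence of admissible steps starting from $G=1$.

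Regularity and admissibility are open conditions, and they are unaffected by multiplying $G$ by a nonzero scalar.

It is useful to associate with $F$ the polynomial $f(x)=F(\partial)x^p$, where $\partial=\mathrm d/\mathrm dx$. Then $f^{(j)}(0)=p!\,F_{p-j}$, and multiplication by $\mathrm e^{T\zeta}$ corresponds to $f(x)\mapsto f(x+T)$. If $f$ is associated with $G$, then (5.1) says that $q(\partial)f(x+T)$ vanishes to order at least $\tau$ at $0$.

**Example 5.1.** Every step from $G=1$ is admissible. Indeed, for a nonzero solution $q$ of (5.1), the nonzero polynomial $q(\partial)(x+T)^p$ is divisible by both $x^\tau$ and $(x+T)^{p-\deg q}$. This forces $\deg q=\tau$ and

$$q(\partial)(x+T)^p=q(0)\,x^\tau(x+T)^d,\qquad q(0)\neq0.$$

This is the classical normality of the Padé table of the exponential.

**Example 5.2.** The step of length $1$ from $G=\zeta^d$ is admissible, and $G^+=G$. Here (5.1) says that $q\mathrm e^\zeta$ is constant modulo $\zeta^{\tau+1}$. The multiplier is therefore

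$$\phi_*=\mathrm e^\zeta q_*,\qquad q_*(\zeta)=(-1)^\tau\tau!\sum_{j=0}^\tau\frac{(-\zeta)^j}{j!},\qquad \frac{\phi_*'}{\phi_*}=\frac{\zeta^\tau}{q_*(\zeta)}. \tag{5.2}$$

For the rest of this subsection, assume $d\ge1$. If $F_0\ne0$, define $a_j(F)$ and $U(F)$ by

$$\log(F/F_0)=\sum_{j\ge1}a_j(F)\zeta^j,\qquad U(F)=(-1)^\tau a_\sigma(F).$$

These quantities add under multiplication. By (5.2),

$$U(\phi_*)=\frac1{\sigma!},\qquad a_{\sigma+1}(\phi_*)\ne0\quad\text{if }\tau\ge1. \tag{5.3}$$

**Definition 5.2.** For an integer $m\geq 1$, let $\mathcal F_m$ be the set of $F$ with $F_0\ne0$ and

$$\operatorname{Re}U(F)>m/B,\qquad |a_j(F)|<Bm\quad(\sigma\le j\le p).$$

The constant $B>2p^2$ depends only on $p$ and $\tau$, and is chosen so that $\phi_*\in\mathcal F_1$.

The sets $\mathcal F_m$ are open and invariant under nonzero scalar factors, and

$$\mathcal F_1\mathcal F_m\subset\mathcal F_{m+1}. \tag{5.4}$$

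**Lemma 5.1.** *If $\alpha$ is a polynomial of degree $l\ge1$, then $\mathrm e^\alpha$ does not have $l$ consecutive vanishing Taylor coefficients.*

**Proof.** The coefficients $\beta_j$ satisfy $j\beta_j=\sum_{i=1}^l i\alpha_i\beta_{j-i}$. If $l$ consecutive ones vanished, $\mathrm e^\alpha$ would be a polynomial. □

**Lemma 5.2.** *There are constants $m_1$ and $C$, depending only on $p$ and $\tau$, with the following property. If $m\ge m_1$, $F\in\mathcal F_m$, $F_d=1$, and $|F_j|\le1$ for $j>d$, then*

$$|F_{d-j}|\le Cm^{-j/\sigma}\quad(1\le j\le d),\qquad |F_0|\ge C^{-1}m^{-d/\sigma}. \tag{5.5}$$

**Proof.** Otherwise there is a sequence of such $F$, with $m\to\infty$, for which (5.5) fails with $C\to\infty$. Put

$$R=\max_{1\le j\le p}|a_j(F)|^{1/j}\ge(m/B)^{1/\sigma}.$$

Along a subsequence, $a_j(F)/R^j\to\alpha_j$, and $\alpha=\sum_{j=1}^p\alpha_j\zeta^j$ is nonzero. For $j>\sigma$ we have $|a_j(F)|/R^j\le B^2R^{\sigma-j}$, so $\deg\alpha\le\sigma$.

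The numbers $F_j/(F_0R^j)$ tend to the Taylor coefficients $\beta_j$ of $\mathrm e^\alpha$. For $d<j\le p$,

$$\frac{|F_j|}{|F_0|R^j}\le R^{d-j}\frac{|F_d|}{|F_0|R^d}\to0.$$

Thus the $\tau$ coefficients $\beta_{d+1},\ldots,\beta_p$ vanish. Lemma 5.1 gives first $\deg\alpha=\sigma$, and then $\beta_d\ne0$.

Consequently $R^\sigma\asymp|a_\sigma(F)|\asymp m$, $F_0\sim R^{-d}/\beta_d$, and $F_{d-j}=O(R^{-j})$. So (5.5) holds along the subsequence with a fixed $C$, a contradiction. □

**Lemma 5.3.** *Suppose that $\tau\le1$ or $d=1$. For arbitrarily large $m$, there is a chain of steps of length $1$ that ends in $\mathcal F_m$.*

**Proof.** If $\tau=0$, every multiplier is $\mathrm e^\zeta=\phi_*$. After $m$ steps, $G$ is proportional to $\sum_{j\le p}(m\zeta)^j/j!$, and the assertion follows from (5.4).

Let $\tau=1$. We use the Hermite–Poulain argument for polynomials with real zeros. Suppose that the associated polynomial $f$ has degree $p$ and only real zeros $x_i$, the largest being $0$. This holds initially, with $f=x^p$. Put $g(x)=f(x+1)$. Since $g(0)\ne0$, the solution of (5.1) is $q_G=\zeta-\theta$, where

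$$\theta=\frac{g'(0)}{g(0)}=\sum_{i=1}^p\frac1{1-x_i}\in[1,p].$$

The new associated polynomial is proportional to $g'-\theta g$. Rolle's theorem, applied to $\mathrm e^{-\theta x}g$, shows that it has at least $p-1$ real zeros. Hence all its $p$ zeros are real. Since $(g'/g)'<0$ on $(-1,\infty)$, its largest zero is $0$, and this zero is simple. The step is therefore admissible, and the induction continues.

The multiplier has $a_j=-\theta^{-j}/j$ for $j\ge2$. It belongs to $\mathcal F_1$, because $1\le\theta\le p$ and $B>2p^2$. Now apply (5.4).

Finally, let $d=1$ and $\tau\ge1$. Write $G$, up to a scalar factor, as $1+\eta\zeta$ with $\eta\ge0$. Then

$$\frac{\mathrm e^{-\zeta}}{1+\eta\zeta}=\sum_j(-1)^jE_j\zeta^j,\qquad E_j=\sum_{i=0}^j\frac{\eta^{j-i}}{i!}>0.$$

A solution of (5.1) is the product of this series with a polynomial of degree at most one, chosen so that the coefficient of $\zeta^{\tau+1}$ vanishes. That polynomial is proportional to $1+\tilde\eta\zeta$, where

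$$\tilde\eta=\frac{E_{\tau+1}}{E_\tau}=\eta+\frac1{(\tau+1)!\,E_\tau}. \tag{5.6}$$

The coefficient of $\zeta^\tau$ in the product is

$$(-1)^\tau\Big(\frac1{\tau!}-\frac{E_{\tau-1}}{(\tau+1)!\,E_\tau}\Big).$$

It is nonzero, since a termwise comparison gives $(\tau+1)E_\tau>E_{\tau-1}$. Thus the step is admissible.

By (5.6), the successive values of $\eta$ increase and cannot have a finite limit. Hence $U(G)=\eta^\sigma/\sigma\to\infty$. Since $p=\sigma$, we have $G\in\mathcal F_m$ with $m=\lceil U(G)\rceil$ as soon as $U(G)\ge1$. □

**Lemma 5.4.** *Let $\tau\ge1$ and $d\ge1$. For every $m\ge1$, there is a chain that ends in $\mathcal F_m$.*

**Proof.** The end polynomials of chains are real. Normalize them by $G(0)=1$, and let $\Omega$ be the closure of the resulting set among polynomials of degree at most $d$.

Multiplying all lengths by $c>0$ replaces $G(\zeta)$ by $G(c\zeta)$, so $\Omega$ is invariant under this scaling. By openness and continuity, $\Omega$ is also invariant under admissible steps, followed by normalization. Put

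$$Z(G)=\max_{\sigma<j\le p}|a_j(G)|^{\sigma/j},$$

with $Z=0$ if $d=1$. Scaling multiplies both $U$ and $Z$ by $c^\sigma$. We claim that

$$\text{some }G\in\Omega\text{ has }U(G)>0\text{ and }Z(G)=0. \tag{5.7}$$

This implies the lemma. We can scale this $G$ so that $U(G)=m$, and then the open set $\mathcal F_m$ meets $\Omega$.

We prove (5.7) by induction on $d$, with $\tau$ fixed. For $d=1$ it follows from (5.6). Let $d\ge2$.

We first construct small perturbations within $\Omega$. Let $G\in\Omega\setminus\{1\}$ have degree $d-l$, where $0\le l<d$. There is a sequence of admissible steps starting from $\zeta^{d-l}$ whose product of multipliers $\Phi$ satisfies $U(\Phi)>0$.

For $l=0$, use Example 5.2, so that $\Phi=\phi_*$. For $l\ge1$, the induction hypothesis gives a chain, with $l$ in place of $d$, whose end polynomial has $U>0$. That polynomial is proportional to $\Phi$ modulo $\zeta^{l+\tau+1}$, so $U(\Phi)>0$. Multiplying each polynomial of this chain by $\zeta^{d-l}$ merely shifts the indices in (5.1), and gives the required steps.

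A scalar multiple of $G(\zeta/\epsilon)$ tends to $\zeta^{d-l}$ as $\epsilon\downarrow0$. For small $\epsilon$, steps of the same lengths are therefore admissible from $G(\zeta/\epsilon)$, and their product of multipliers tends to $\Phi$. Undoing the scaling, we obtain $G_\epsilon\in\Omega$ with

$$a_j(G_\epsilon)=a_j(G)+\epsilon^j\big[a_j(\Phi)+o(1)\big],\qquad 1\le j\le p. \tag{5.8}$$

If $G\in\Omega$ and $U(G)=Z(G)=0$, then $G\equiv\mathrm e^\alpha$ with $\deg\alpha\le\tau$ and $\alpha(0)=0$. The coefficients of $\mathrm e^\alpha$ with indices $d+1,\ldots,p$ vanish, so $G=1$ by Lemma 5.1. Thus

$$\Psi=\frac{U}{|U|+Z}$$

is continuous and scale invariant on $\Omega\setminus\{1\}$. It attains its maximum, because every scaling orbit meets the compact subset on which $\max_{j\ge1}|G_j|^{1/j}=1$.

The maximum exceeds $-1$. To see this, take the polynomial of degree $d$ obtained in Example 5.1. Either it has $Z>0$, or its perturbation (5.8) with $l=0$ does, by (5.3). At a point with $Z>0$ we have $\Psi>-1$.

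Suppose that a maximizer $G$ had $Z(G)>0$. Near such a point, $Z$ is a Lipschitz function of $a_{\sigma+1},\ldots,a_p$. By (5.8),

$$Z(G_\epsilon)=Z(G)+O(\epsilon^{\sigma+1}),\qquad U(G_\epsilon)=U(G)+\epsilon^\sigma\big[U(\Phi)+o(1)\big].$$

Hence $U/Z$ increases for small $\epsilon$, and so does $\Psi$, a contradiction. A maximizer therefore has $Z=0$ and $\Psi=1$, which proves (5.7). □

### 5.2. Analysis of one cycle

We now allow $d=0$ again. Write $X=X_+\oplus X_0\oplus X_-$ for the spectral subspaces belonging to $\{\lambda_j:j\le t\}$, $\{\lambda\}$, and the remaining eigenvalues. On $X_0$ write $A=\lambda\mathrm e^N$, with $N$ nilpotent.

Let $e_0$ be the component of $r_0$ in $X_0$. The vectors $e_j=N^je_0$, $0\le j\le p$, form a basis of $X_0$, and

$$V_k=X_+\oplus\operatorname{span}\{e_j:j>d\},\qquad V_{k+1}=V_k\oplus\operatorname{span}\{e_d\}.$$

Put $W=\operatorname{span}\{e_0,\ldots,e_d\}\oplus X_-$. By (N), $L$ is the graph of a linear map $\Lambda:W\to V_k$. Set $v_*=\Lambda e_d$. Since $v_*+e_d\in L\cap V_{k+1}$, the component of $v_*$ in $X_+$ is cyclic on $X_+$. When $t=0$, such cyclicity conditions are vacuous.

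**Definition 5.3.** A *state* is a triple $(v,G,y)$, where $v=v_++\sum_{j>d}v_je_j\in V_k$ with $v_+\in X_+$, $\deg G\le d$, and $y\in X_-$. It represents the vector

$$\mathcal R(v,G,y)=v+\sum_{j=0}^dn^{j-d}G_je_j+y. \tag{5.9}$$

The component of this vector in $X_0$ is $n^{-d}F(nN)e_0$, where

$$F=G+\sum_{j=d+1}^pn^{d-j}v_j\zeta^j. \tag{5.10}$$

We call $F$ the *series of the state*.

**Lemma 5.5.** *Fix $T>0$ and put $\nu=\lceil Tn\rceil$. Consider a compact set of states for which $v_+$ is cyclic on $X_+$ and $G$ is $T$-regular. For all large $n$, the cycle with $\nu$ preliminary iterations is well defined at $\mathcal R(v,G,y)$. It produces the residual $\mu\,\mathcal R(\tilde v,\tilde G,\tilde y)$, where $\mu\ne0$ and $\tilde G$ is monic of degree $d$. The new state, $\mu$, and the cycle polynomial are smooth functions of the old state. Uniformly on the compact set, the following hold.*

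(a) *$(\tilde v,\tilde G,\tilde y)=(v_*,G^+,0)+O(n^{-1})$, and the first derivatives of the remainder are also $O(n^{-1})$.*

(b) *$\|\tilde y\|\le\frac12\|y\|$.*

(c) *The new series is a nonzero multiple of $\phi F$, where $\phi=\mathrm e^{T\zeta}q_G+O(n^{-1})$.*

(d) *The scalar $\mu$ satisfies*

$$\mu=\frac{\lambda^\nu}{n^\tau}\,\frac{[\zeta^d](q_G\mathrm e^{T\zeta}G)}{\psi(1)(\lambda^{-1}-1)^\tau}\big[1+O(n^{-1})\big].$$

*Apart from the assertion about derivatives, these statements remain true if $v_+$ is replaced by $n^{-d}v_+$.*

**Proof.** Let $r=\mathcal R(v,G,y)$ and $\kappa=k-\tau$. Every polynomial of degree at most $k$ has a unique representation

$$P(z)=\psi(z)\,q\big(n(z/\lambda-1)\big)+h(z),\qquad \deg q\le\tau,\quad\deg h<\kappa. \tag{5.11}$$

We examine the three spectral components of $\hat r=\lambda^{-\nu}P(A)A^\nu r$.

The component in $X_+$ is $\xi=(A/\lambda)^\nu h(A)v_+$. Since $v_+$ is cyclic, $h\mapsto\xi$ is a bijection onto $X_+$, and we use $(\xi,q)$ as the unknowns. By (2.3), $h=O(\vartheta^n\|\xi\|)$ for some $\vartheta<1$. Replacing $v_+$ by $n^{-d}v_+$ introduces only a factor $n^d$, which is absorbed by increasing $\vartheta$. This accounts for the last assertion of the lemma.

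The component in $X_-$ is $\hat y=P(A)(A/\lambda)^\nu y$. Increasing $\vartheta<1$ again if necessary, we have

$$\|\hat y\|=O(\vartheta^n)\,\|(\xi,q)\|\,\|y\|. \tag{5.12}$$

The component in $X_0$ is $n^{-d}\hat F(nN)e_0$, where

$$\hat F=\phi F,\qquad \phi(\zeta)=\mathrm e^{\nu\zeta/n}P(\lambda\mathrm e^{\zeta/n}).$$

Since $\psi(\lambda)=1$, equations (5.10) and (5.11) give

$$\phi=q\mathrm e^{T\zeta}+O(n^{-1})\|(\xi,q)\|,\qquad \hat F=q\mathrm e^{T\zeta}G+O(n^{-1})\|(\xi,q)\|. \tag{5.13}$$

We next locate the Krylov space $K$. It consists of the vectors $\hat r$ with $\deg q<\tau$. Prescribing the component of $\hat r$ in $V_k$ to be $v^\circ$ amounts to the equations

$$\xi=v_+^\circ,\qquad \hat F_j=n^{d-j}v_j^\circ\quad(d<j\le p).$$

By (5.13) and regularity, they have a unique solution with $\deg q<\tau$, and $q=O(n^{-1})\|v^\circ\|$. Then $\hat F=O(n^{-1})\|v^\circ\|$ as well. Together with (5.12), this shows that $K$ is the graph of a map $E:V_k\to W$ with $E=O(n^{-1})$.

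All quantities used so far are holomorphic functions of the state, and their bounds hold on a fixed neighborhood of the compact set. By Cauchy's estimates, the same bounds hold for their derivatives.

For each method, the defining equations say that the new residual lies in a certain subspace of $X$. For MMPE and TEA, this subspace is $L$. For MPE and RRE, it is the orthogonal complement of $K$ or of $(A-I)K$. It depends smoothly on $E$ and equals $L$ at $E=0$, since $(A-I)V_k=V_k$. In all four cases it is therefore the graph of a map

$$\Lambda_n=\Lambda+O(n^{-1}):W\to V_k,$$

and the first derivatives of the remainder are also $O(n^{-1})$.

Let $\hat x$ be the component of $\hat r$ in $W$. Then $\hat x=\hat F_de_d+O(n^{-1})\|(\xi,q)\|$, and the defining equations become

$$\xi=(\Lambda_n\hat x)_+,\qquad \hat F_j=n^{d-j}(\Lambda_n\hat x)_j\quad(d<j\le p). \tag{5.14}$$

The coefficients of this linear system, and their first derivatives, differ by $O(n^{-1})$ from those of the system consisting of (5.1) and

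$$\xi=[\zeta^d]\big(q\mathrm e^{T\zeta}G\big)\,(v_*)_+.$$

The latter system is nonsingular once the coefficient of $\zeta^\tau$ in $q$ is prescribed. Hence the solutions of (5.14) form a line, spanned by a solution with $q$ monic of degree $\tau$ and $q=q_G+O(n^{-1})$. For this solution $\xi$ is bounded, $\hat F_d$ is bounded away from zero, and

$$P(1)=\psi(1)\,n^\tau(\lambda^{-1}-1)^\tau\big[1+O(n^{-1})\big]\ne0.$$

The cycle polynomial is therefore uniquely determined and equals $P/P(1)$. The new state and the scalar factor are

$$\tilde v=\frac{\Lambda_n\hat x}{\hat F_d},\qquad \tilde G=\frac1{\hat F_d}\sum_{j=0}^d\hat F_j\zeta^j,\qquad \tilde y=\frac{\hat y}{\hat F_d},\qquad \mu=\frac{\lambda^\nu\hat F_d}{P(1)}.$$

Assertions (a)–(d) follow from these formulas, (5.12) and (5.13). □

### 5.3. Proofs of Theorems 3.1 and 3.2

Choose $\epsilon>0$, depending only on $p$ and $\tau$, so that every monic $G$ of degree $d$ with $\|G-\zeta^d\|\le\epsilon$ is $1$-regular. If $d\ge1$, require also that its multiplier belong to $\mathcal F_1$. Example 5.2 shows that this is possible. Choose $\delta>0$ so that $v_+$ is cyclic whenever $\|v-v_*\|\le\delta$.

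Let $\mathcal B$ be the compact convex set of states with $G$ monic of degree $d$ and

$$\|v-v_*\|\le\delta,\qquad\|G-\zeta^d\|\le\epsilon,\qquad\|y\|\le1.$$

Lemma 5.5 applies on $\mathcal B$ with $T=1$.

*Entry into $\mathcal B$.* If $d\ge1$, fix a chain ending in $\mathcal F_{m_0}$, where $m_0\ge m_1$ and $Cm_0^{-1/\sigma}<\epsilon$, with the constants of Lemma 5.2. Under the hypothesis of Theorem 3.1, Lemma 5.3 provides such a chain with all lengths equal to $1$. Otherwise use Lemma 5.4, and let $T_1,\ldots,T_J$ be the lengths. If $d=0$, use the single step of Example 5.1 with $T=1$. In each case the chain depends only on $p$ and $\tau$.

Write $r_0=r_++e_0+r_-$ for the spectral decomposition of $r_0$. The vector $r_+$ is cyclic on $X_+$, and

$$r_0=n^d\,\mathcal R(n^{-d}r_+,1,n^{-d}r_-). \tag{5.15}$$

The methods commute with multiplication of the residual by a nonzero scalar. Apply Lemma 5.5 successively to the finitely many steps of the chain. As $n\to\infty$, the state after the $i$th cycle tends to $(v_*,G^{(i)},0)$, where $G^{(i)}$ is the $i$th polynomial of the chain. By (5.10), its series also tends to $G^{(i)}$.

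If $d\geq1$ and $n$ is large, the series at the end of the chain thus belongs to $\mathcal F_{m_0}$. It has $F_d=1$, and $|F_j|\le1$ for $j>d$. By Lemma 5.2, the state lies in $\mathcal B$. For $d=0$ the same conclusion is immediate, since $G=1$.

We note that (3.7) follows from (5.15), Example 5.1, and parts (a) and (d) of Lemma 5.5.

*The states remain in $\mathcal B$.* Let $d\ge1$. Suppose that a state in $\mathcal B$ has its series in $\mathcal F_m$, with $m\ge m_0$. For $n$ large, independently of the state and of $m$, Lemma 5.5 gives

$$\|\tilde v-v_*\|\le\delta,\qquad \|\tilde y\|\le\tfrac12,\qquad \phi\in\mathcal F_1.$$

The last assertion uses the compactness of $\mathcal B$ and the openness of $\mathcal F_1$.

By (5.4), the new series lies in $\mathcal F_{m+1}$. By (5.10), its coefficients of index greater than $d$ have modulus at most $1$. Lemma 5.2 now gives $\|\tilde G-\zeta^d\|<\epsilon$, so the new state lies in $\mathcal B$. For $d=0$, parts (a) and (b) of Lemma 5.5 suffice.

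Fix such an $n$. By induction, all cycles are well defined, and

$$r_m=c_m\mathcal R(v^{(m)},G^{(m)},y^{(m)}),\qquad c_m\ne0,$$

where now $G^{(m)}$ denotes the polynomial in the actual state. Lemma 5.2 and Lemma 5.5(b) give

$$G^{(m)}-\zeta^d=O(m^{-1/\sigma}),\qquad |G^{(m)}(0)|\asymp m^{-d/\sigma},\qquad y^{(m)}=O(2^{-m}). \tag{5.16}$$

The first two relations are trivial when $d=0$.

*Identification of the limit.* The states with $G=\zeta^d$ and $y=0$ represent vectors of $V_{k+1}$. Since $V_{k+1}$ is invariant, the cycle maps the states of this form in $\mathcal B$ to states of the same form. For large $n$, Lemma 5.5(a) shows that the resulting map of the ball $\|v-v_*\|\le\delta$ into itself is a contraction. Let $\bar v$ be its fixed point, and put $w_n=\bar v+e_d$.

The derivative bound in Lemma 5.5(a) also gives

$$\|v^{(m+1)}-\bar v\|\le\tfrac12\big(\|v^{(m)}-\bar v\|+\|G^{(m)}-\zeta^d\|+\|y^{(m)}\|\big).$$

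With (5.16), this yields $v^{(m)}-\bar v=O(m^{-1/\sigma})$.

Let $\bar\pi$ and $\bar\mu\ne0$ be the cycle polynomial and the scalar factor at the fixed state. Then

$$\bar\pi(A)A^nw_n=\bar\mu\,w_n.$$

The vector $w_n$ is cyclic on $V_{k+1}$, because $\bar v_+$ is cyclic on $X_+$ and the coefficient of $e_d$ is $1$. Therefore $\omega$ divides $z^n\bar\pi(z)-\bar\mu$. As $\deg\bar\pi\le k$, this means that

$$\bar\pi=\bar\mu H_n.$$

Setting $z=1$ gives $H_n(1)\ne0$ and $\bar\mu=\rho_n$.

For fixed $n$, the cycle polynomial and the scalar factor are Lipschitz functions on $\mathcal B$. This proves (3.2) and (3.3). Equation (3.4) follows from $s^{(m)}-s=(A-I)^{-1}r_m$. Lemma 5.5(d), with $G=\zeta^d$ and $q_*(0)=(-1)^\tau\tau!$, gives (3.6).

Finally, by (5.9), the coefficient of $e_0$ in $r_m$ is $c_mn^{-d}G^{(m)}(0)$. By (2.1), this coefficient also equals $\prod_{i<m}\lambda^n\pi_i(\lambda)$, up to a fixed nonzero factor coming from the start-up cycles. Since $\|r_m\|\asymp|c_m|$, (5.16) gives (3.5), as well as Remark (4). □

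## 6. A bound for RRE without separation assumptions

Assumption (2.3) excludes, for example, the case in which $\lambda$ belongs to a complex conjugate pair. For RRE, the absence of the factor $n^p$ from the limiting rate can be established without (2.3) or (N), and for every $n$.

We use the characterization of RRE by which $\pi_m$ minimizes $\|\pi(A)A^nr_m\|$ over all $\pi$ with $\deg\pi\le k$ and $\pi(1)=1$. The norm is the one induced by the inner product.

**Theorem 6.1.** *Let $n\ge1$, let $t$ be as in (2.2), and put $\beta=\|(I-A)^{-1}\|$. Then cycled RRE either reaches $s$ in finitely many cycles or satisfies*

$$\limsup_{m\to\infty}\|s^{(m)}-s\|^{1/m}\le\max_{j>t}\,|\lambda_j|^n\big(1+\beta|1-\lambda_j|\big)^k. \tag{6.1}$$

**Proof.** Assume that no residual vanishes. Factor

$$\pi_m(z)=\prod_{i=1}^k\big[1-\eta_i(1-z)\big],$$

allowing $\eta_i=0$. For each $i$ we can write $r_{m+1}=g-\eta_i(I-A)g$, where $g\ne0$ is obtained by omitting the $i$th factor. Minimality with respect to $\eta_i$ gives

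$$|\eta_i|\le\frac{\|g\|}{\|(I-A)g\|}\le\beta.$$

This is the usual bound for harmonic Ritz values. It implies that

$$|\pi_m(z)|\le(1+\beta|1-z|)^k\qquad\text{for all }m\text{ and }z. \tag{6.2}$$

The polynomial $\psi/\psi(1)$ competes in every minimization. Hence

$$|\psi(1)|\,\|r_{m+1}\|\le\|A^n\psi(A)r_m\|=\Big\|A^n\prod_{i<m}\big[A^n\pi_i(A)\big]\psi(A)r_0\Big\|.$$

The vector $\psi(A)r_0$ lies in the spectral subspace of the eigenvalues $\lambda_j$, $j>t$. Express the right-hand side by Cauchy's formula on small circles around these eigenvalues, and estimate it by (6.2). Taking $m$th roots, and then letting the radii tend to zero, gives (6.1). □

The right-hand side of (6.1) is at most a constant multiple of $|\lambda_{t+1}|^n$, with a constant independent of $n$. When $\tau=0$ and the hypotheses of Theorem 3.1 hold, (3.6) shows that this order is attained.
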